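\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Balanced colorings of grids: a variation on Gallai's theorem \\ that separates prime from composite numbers of colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\parindent 0 cm
Let $A \subset \Z^n$ be finite, with at least two points. Every $c$-coloring of $\Z^n$ has a homothetic image $dA+y$ in which the colors are not equally represented. We ask for the least $\rho(A,c)$ such that this always happens with $d \leq \rho(A,c)$. We show that $\rho(A,c)$ is at most the least $j\geq 1$ for which $c$ does not divide $\binom{|A|}{j}$. This is sharp for all $|A|$ and $c$, and it gives the exact size of the critical finite grid for all boxes. For prime $c$ we find a formula for $\rho(A,c)$, valid for every $A$, and an algorithm. For every fixed composite $c$ we prove that no algorithm decides, given $n$ and $A$, whether $\rho(A,c)>1$. The proof is a reduction from the tiling problem in $\Z^3$, which Demaine and Langerman showed to be undecidable. It follows that multiple translational tilings of density $1/c$ can be replaced by periodic ones, for all tiles in all dimensions, if and only if $c$ is prime.

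\vspace{1mm}

{\bf M.S.C.-Classification}: 05D10, 05C15, 05B45, 03D35
\end{abstract}

\section{Introduction}

By van der Waerden's theorem, every $2$-coloring of a long enough interval of integers contains a monochromatic arithmetic progression with $k$ terms. The length needed is known only for a few values of $k$. The situation changes if we ask only for a progression in which one color is more frequent than the other. Spencer \cite{Sp} showed that the length needed is then exactly $2^t(k-1)+1$, where $2^t$ is the largest power of $2$ dividing $k$.

A {\bf homothetic image} of $A\subset\Z^n$ is a set $dA+y$, where $y\in\Z^n$ and the {\bf ratio} $d$ is a positive integer. Van der Waerden's theorem extends to such images, see \cite{R}.

\begin{theo}[Gallai]
If $A\subset\Z^n$ is finite and $\Z^n$ is colored with finitely many colors, then some homothetic image of $A$ is monochromatic.
\end{theo}

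Dumitru and Prunescu \cite{DP} use SAT solvers to find the smallest grids on which this happens for several planar figures. They ask for other methods and for human-readable proofs. One of their auxiliary problems is of Spencer's kind. They find by exhaustive search that the $4\times4$ grid is the largest one with a $2$-coloring in which every axes-parallel square has two vertices of each color \cite[Theorem 2.2]{DP}. Hence every $2$-coloring of $\Z^2$ fails this condition on some square of edge-length at most $4$. {\it What takes the place of this number $4$ for other figures and other numbers of colors, and can it be computed?}

Let $c\geq2$, and let $A\subset\Z^n$ be finite with $|A|\geq2$. Given a $c$-coloring, a finite set is {\bf balanced} if it has the same number of points of each of the $c$ colors. The {\bf Balanced Gallai Ratio} $\rho(A,c)$ is the least $D$ such that every $c$-coloring of $\Z^n$ has an unbalanced homothetic image of $A$ of ratio at most $D$. The {\bf Balanced Gallai Number} $B(A,c)$ is the least $m$ such that every $c$-coloring of the grid $\{0,\dots,m-1\}^n$ has an unbalanced homothetic image of $A$ inside the grid. Both exist by Gallai's theorem and compactness.

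We first bound both numbers in terms of the divisibility of binomial coefficients (Theorem \ref{th:newton}). The bounds are attained by all boxes, for any number of colors. They contain Spencer's theorem and the result on squares, and they give $B(\{0,1\}^n,2)=2^n+1$.

For general figures the answer depends on the arithmetic of $c$. If $c$ is prime, then $\rho(A,c)$ is a power of $c$, and we determine which one (Theorem \ref{th:prime}). If $c$ is any fixed composite number, then it is undecidable whether $\rho(A,c)>1$, the dimension $n$ being part of the input (Theorem \ref{th:composite}). Thus
\begin{center}
{\it the function $(n,A)\mapsto\rho(A,c)$ is computable if and only if $c$ is prime.}
\end{center}

The closest earlier work concerns tilings. If $|A|=c$, then $\rho(A,c)>1$ means that $A$ tiles $\Z^n$ by translations. Greenfeld and Tao found tiles with no periodic tiling \cite{GT1}, and proved that tiling a periodic set with one tile is undecidable \cite{GT2}. Building on a construction in \cite{OA}, Demaine and Langerman proved the following result, which is the only deep theorem that we use.

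\begin{theo}[{Demaine - Langerman, \cite[Theorem 1.1]{DL}}]\label{th:DL}
No algorithm decides, given a finite set $T\subset\Z^3$, whether $\Z^3$ can be partitioned into translates of $T$.
\end{theo}

In these undecidability results the size of the tile, which is our number of colors, grows with the input. In the other direction, tiling is decidable in all dimensions for tiles of prime size or size $4$, by Szegedy \cite{Sz}, and for tiles of size $9$ or twice a prime, by Tan and Zhang \cite{TZ}. So for $c=4,6,9$ our undecidable problem becomes decidable under the restriction $|A|=c$. Our result for primes extends Szegedy's to sets of any size.

Colorings with the same color counts on all translates of a figure were studied by Geravker and Puzynina \cite{GP}. They ask when all such colorings are periodic, whereas we ask when a balanced one exists. A theorem of Austin \cite[Theorem 1.3]{GT3} states that a homogeneous convolution equation over $\Z$ has a nonzero bounded integer solution if and only if its symbol vanishes at a character of finite order. Lemma \ref{lem:prime} is a counterpart for colorings, in which the order must be a power of the number of colors.

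{\bf Open question 1}: {\it For composite $c$, is $\rho(A,c)$ already uncomputable in some fixed dimension?}

{\bf Open question 2}: {\it If ``unbalanced'' is replaced by ``monochromatic'' in the definition of $\rho(A,2)$, is the resulting function computable?}

\section{Boxes}

We first fix some notation. For an abelian group $G$, the elements $f=\sum f_ax^a$ of the group ring $\Z[G]$ act on functions $u:G\to\Z$ by
\[
(fu)(y)=\sum_a f_a\,u(y+a).
\]
Put $\varepsilon(f)=\sum f_a$, and put $[A]=\sum_{a\in A}x^a$ for a finite set $A$. A $c$-coloring is balanced on $A+y$ if and only if $([A]u)(y)=0$ for all the functions $u=c1_E-1$, where $E$ runs through the color classes.

The {\bf width} $w(A)$ of $A\subset\Z^n$ is the largest difference between corresponding coordinates of two of its points. Let $q(k,c)$ be the least $j\geq1$ such that $c\nmid\binom kj$. Thus $q(k,c)\leq k$, and $q(k,c)=1$ if $c\nmid k$. We write $v_p$ for the $p$-adic valuation.

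\begin{lemma}\label{lem:q}
If $c\mid k$, then $q(k,c)$ is the minimum of $p^{v_p(k/c)+1}$ over the primes $p\mid c$.
\end{lemma}

{\bf Proof}: From $j\binom kj=k\binom{k-1}{j-1}$ we get $v_p\binom kj\geq v_p(k)-v_p(j)$. So $v_p\binom kj<v_p(c)$ requires $v_p(j)>v_p(k/c)$. Conversely, $j=p^{v_p(k/c)+1}$ divides $k$. Hence $v_p(k-l)=v_p(l)$ for $0<l<j$, and $\binom{k-1}{j-1}=\prod_{0<l<j}(k-l)/l$ is prime to $p$. For this $j$ we have $v_p\binom kj=v_p(c)-1$. \qed

\begin{theo}\label{th:newton}
Let $A\subset\Z^n$ have $k\geq2$ points, and put $w=w(A)$, $q=q(k,c)$. Then
\[
\rho(A,c)\,w+1\;\leq\; B(A,c)\;\leq\; qw+1 .
\]
In particular $\rho(A,c)\leq q$. If some homomorphism $\Z^n\to\Z/k$ is bijective on $A$, then $\rho(A,c)=q$ and $B(A,c)=qw+1$.
\end{theo}

{\bf Proof}: A grid with $\rho(A,c)w$ points on each edge contains only images of ratio less than $\rho(A,c)$. This gives the first inequality.

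For the second, assume that $A\subset\{0,\dots,w\}^n$. Let $e_j$ be the $j$-th elementary symmetric polynomial in the $k$ monomials $x^a$, $a\in A$. Their $d$-th power sum is $[dA]$, so Newton's identity reads
\begin{equation}\label{eq:newton}
q\,e_q=\sum_{d=1}^{q}(-1)^{d-1}e_{q-d}\,[dA].
\end{equation}
Suppose that a coloring of $\{0,\dots,qw\}^n$ is balanced on all homothetic images of $A$. Let $E$ be a color class and $u=c1_E-1$. Each monomial $x^y$ of $e_{q-d}$ has $y\in\{0,\dots,(q-d)w\}^n$. Thus $dA+y$ lies in the grid, and $([dA]u)(y)=0$. By (\ref{eq:newton}), $(e_qu)(0)=0$. But $u\equiv-1\pmod c$, so $(e_qu)(0)\equiv-\binom kq\not\equiv0\pmod c$, a contradiction.

Finally, let $\varphi:\Z^n\to\Z/k$ be bijective on $A$. We may assume that $c\mid k$. Let $k'$ be the largest divisor of $k$ whose prime factors all divide $c$. Cut $\Z/k'$ into $c$ intervals of length $k'/c$, and color $y$ by the interval containing $\varphi(y)\bmod k'$. If $d<q$, then $g=\gcd(d,k')$ divides $k'/c$, by Lemma \ref{lem:q}. The set $dA+y$ is mapped onto a coset of $g\Z/k'\Z$, with fibers of equal size, and this coset meets all the intervals equally often. So $dA+y$ is balanced, and $\rho(A,c)\geq q$. \qed

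\begin{cor}\label{cor:box}
For the box $A=\prod_{i=1}^n\{0,\dots,k_i-1\}$ with $k=k_1\cdots k_n\geq2$ points,
\[
B(A,c)=q(k,c)\,(\max_i k_i-1)+1 .
\]
Consequently $B(\{0,1\}^n,2)=2^n+1$.
\end{cor}

{\bf Proof}: Take $\varphi(y)=y_1+k_1y_2+k_1k_2y_3+\cdots \bmod k$. \qed

For $n=1$, $c=2$ this is Spencer's theorem. For the square and $c=2$ it is \cite[Theorem 2.2]{DP}.

\section{Characters}

A {\bf character} is a homomorphism $\chi$ from $\Z^n$ to the unit circle. For $f\in\Z[\Z^n]$ we put $f(\chi)=\sum f_a\chi(a)$, and we call $\chi$ a {\bf zero} of $f$ if $f(\chi)=0$.

The next lemma collects standard tools, and we prove it for completeness. The dilation argument comes from \cite{Ti,Sz,KS}, its use with spectral measures from \cite{Bh}, and a similar splitting into blocks appears in \cite[Section 2.4]{TZ}.

\begin{lemma}\label{lem:spectral}
Let $u:\Z^n\to\Z$ be bounded, and let $f_1,\dots,f_l\in\Z[\Z^n]$ satisfy $f_iu=0$. There are a squarefree integer $Q$, a finite set $\Delta\subset\Z^n$ and a set $Z$ of characters with the following properties.
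\begin{enumerate}
\item If finitely many elements $g\in\Z[\Z^n]$ vanish on $Z$, then there are arbitrarily large cubes on which all the functions $gu$ vanish.
\item For $\chi\in Z$, let $L_\chi$ be the group generated by those $v\in\Delta$ for which $\chi(v)^Q=1$. Every character that agrees with $\chi$ on $L_\chi$ is a common zero of the $f_i$.
\item Every $\chi\in Z$ is a limit of common zeros of the $f_i$ which have finite order.
\end{enumerate}
\end{lemma}

{\bf Proof}: Write $f^{(d)}=\sum f_ax^{da}$. Choose $W\geq2$ with $\|f_i\|_1\|u\|_\infty\leq W$ for all $i$, and let $Q$ be the product of the primes up to $W$. For a prime $\ell>W$ we have $f_i^{(\ell)}\equiv f_i^{\ell}\pmod\ell$. So the values of $f_i^{(\ell)}u$ are multiples of $\ell$ of absolute value at most $W$, and they vanish. Iterating, $f_i^{(d)}u=0$ for every $d\geq1$ prime to $Q$. Put
\[
Z=\{\chi\mid f_i(\chi^{1+jQ})=0\text{ for all }i\text{ and all }j\geq0\}.
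\]

1. Let $I_R=\{1,\dots,R\}^n$, and consider the measures
$d\sigma_R=R^{-n}\big|\sum_{y\in I_R}u(y)\overline{\chi(y)}\big|^2d\chi$
on the torus of characters. By Parseval's identity, for each fixed $g$,
\[
\int|g(\chi)|^2\,d\sigma_R=R^{-n}\sum_{y\in I_R}|(gu)(y)|^2+O(1/R).
\]
The masses of the $\sigma_R$ are bounded, so a subsequence converges weakly to a measure $\sigma$. Taking $g=f_i^{(1+jQ)}$ shows that $\sigma$ is carried by $Z$. If $g$ vanishes on $Z$, then the integer-valued function $gu$ is therefore nonzero at only $o(R^n)$ points of $I_R$, along the subsequence. For any fixed $h$, the cube $I_R$ contains $\lfloor R/h\rfloor^n$ disjoint cubes of edge $h$. For large $R$ one of them avoids the exceptional points of all the given $g$.

2. Let $\Delta$ consist of the differences of two exponents occurring in the same $f_i$. Fix $\chi\in Z$ and $f=f_i$. Split the exponents $a$ of $f$ into blocks according to the value $\lambda=\chi(a)^Q$, and let $s_\lambda$ be the sum of $f_a\chi(a)$ over a block. Then $\sum_\lambda s_\lambda\lambda^j=0$ for all $j\geq0$, so every $s_\lambda$ is zero, by Vandermonde's determinant. If $\chi'$ agrees with $\chi$ on $L_\chi$, then $\chi'/\chi$ is constant on each block. Hence $f(\chi')=0$.

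3. Choose a basis $b_1,\dots,b_n$ of $\Z^n$ such that $L_\chi$ is generated by nonzero multiples of $b_1,\dots,b_r$. Then $\chi(b_1),\dots,\chi(b_r)$ are roots of unity. Replace the other values $\chi(b_j)$ by nearby roots of unity, and apply part 2. \qed

\section{Prime numbers of colors}

We say that $E\subset\Z^n$ has {\bf share} $\theta$ in $A$ if it contains exactly $\theta|A|$ points of every translate of $A$. In dimension one, the role of roots of unity of prime-power order is familiar from the work of Coven and Meyerowitz \cite{CM}.

\begin{lemma}\label{lem:prime}
For a prime $p$ and finite nonempty sets $A_1,\dots,A_l\subset\Z^n$, the following are equivalent.
\begin{enumerate}
\item Some $p$-coloring of $\Z^n$ is balanced on all translates of all the $A_i$.
\item Some set $E\subset\Z^n$ has share $1/p$ in all the $A_i$.
\item The $[A_i]$ have a common zero whose order is a power of $p$.
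\end{enumerate}
If they hold, then the coloring can be chosen periodic.
\end{lemma}

{\bf Proof}: $1\Rightarrow2$. Take a color class.

$2\Rightarrow3$. Apply Lemma \ref{lem:spectral} to $u=p1_E-1$ and $f_i=[A_i]$. Let $\Phi_N$ be the $N$-th cyclotomic polynomial, and put
\[
g=\prod_{v\in\Delta}\ \prod_{N\mid Q,\ N\neq1,p}\Phi_N(x^v).
\]
For squarefree $N>1$, the value $\Phi_N(1)$ is $N$ if $N$ is prime and $1$ otherwise. Hence $gu\equiv-\varepsilon(g)\not\equiv0\pmod p$ at every point. By part 1 of the lemma, some $\chi\in Z$ has $g(\chi)\neq0$. For this $\chi$ and for $v\in\Delta$, the equality $\chi(v)^Q=1$ implies $\chi(v)^p=1$. So the restriction of $\chi$ to $L_\chi$ takes its values in the group of roots of unity of $p$-power order. This group is divisible, so the restriction extends to a character of $\Z^n$ with values in it. The extension has $p$-power order, and it is a common zero by part 2 of the lemma.

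$3\Rightarrow1$. Let the zero have order $p^e$. Here $e\geq1$, since $A_1\neq\emptyset$. Write the zero as $y\mapsto\zeta^{\varphi(y)}$, where $\zeta$ is a primitive $p^e$-th root of unity and $0\leq\varphi(y)<p^e$. For every translate $A'$ of an $A_i$, the polynomial $\sum_{a\in A'}X^{\varphi(a)}$ vanishes at $\zeta$. So it is a multiple of $\Phi_{p^e}=\sum_{j<p}X^{jp^{e-1}}$, and its coefficient at $X^t$, for $t<p^e$, depends only on $t\bmod p^{e-1}$. Therefore the periodic coloring $y\mapsto\lfloor\varphi(y)/p^{e-1}\rfloor$ is balanced on $A'$. \qed

\begin{theo}\label{th:prime}
Let $p$ be prime, and let $A\subset\Z^n$ be finite with $|A|\geq2$. Then $\rho(A,p)=p^r$, where $r\geq0$ is the largest integer for which some character $\chi$ of $p$-power order satisfies
\[
\sum_{a\in A}\chi(a)^{p^i}=0\qquad\text{for all }0\leq i<r .
\]
Consequently $\rho(A,p)$ can be computed from $n$, $A$ and $p$.
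\end{theo}

{\bf Proof}: Apply Lemma \ref{lem:prime} to $A,2A,\dots,DA$. It shows that $\rho(A,p)>D$ if and only if some $\chi$ of $p$-power order satisfies $[A](\chi^d)=0$ for all $1\leq d\leq D$. If $v_p(d)=i$, then $[A](\chi^d)$ is a Galois conjugate of $[A](\chi^{p^i})$. So only the powers $p^i\leq D$ matter. As $\rho(A,p)$ is finite, $r$ exists, and $\rho(A,p)>D$ if and only if $D<p^r$.

To decide whether $\rho(A,p)>D$, we run two searches in parallel, as in Wang's classical argument. The first looks for such a character. The second looks for a finite grid with no $p$-coloring balanced on all the images of ratio at most $D$ that it contains. By compactness, exactly one of the searches succeeds. \qed

For $A\subset\Z$, the exponent $r$ is the length of the longest run of consecutive integers $e\geq1$ such that $\Phi_{p^e}$ divides $[A]$. For example, $[\{0,1,4,5\}]=\Phi_2\Phi_8$, so $\rho(\{0,1,4,5\},2)=2$, although $q(4,2)=4$.

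\begin{cor}
The rectangle $R_k=\{0,1\}\times\{0,k\}$, where $k\geq1$, has $\rho(R_k,2)=4$ and $B(R_k,2)=4k+1$. The regular hexagon, written in a basis of the triangular lattice as $X=\{\pm(1,0),\pm(0,1),\pm(1,-1)\}$, has $\rho(X,2)=2$ and $\rho(X,3)=3$.
\end{cor}

{\bf Proof}: The upper bounds come from Theorem \ref{th:newton}. For $R_k$, take $\chi$ of $2$-power order with $\chi(1,0)=-1$ and $\chi(0,k)=i$. Then $\chi$ and $\chi^2$ are zeros of $[R_k]$. For $X$, the characters taking the values $(i,e^{3\pi i/4})$ and $(1,e^{2\pi i/3})$ on the basis are zeros of $[X]$. The value of $B(R_k,2)$ follows from Theorem \ref{th:newton}. \qed

\section{Tiling systems}

In this section we reduce tilings by a tile of any size to tilings by a tile of size $c$, at the price of some linear side conditions.

A {\bf system of size $M$} consists of a finitely generated abelian group $G$, given as a product of cyclic groups, a set $T\subset G$ with $|T|=M$, and a finite set ${\cal G}\subset\Z[G]$ of elements with $\varepsilon(g)=0$. A {\bf solution} is a set $E\subset G$ such that
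\[
[T]1_E=1,\qquad g1_E=0\quad\text{for all }g\in{\cal G}.
\]
If $E$ is a solution, then the $M$ sets $E-t$, $t\in T$, are solutions, and they partition $G$. If ${\cal G}=\emptyset$, then $E$ is a solution exactly when the translates $T-e$, $e\in E$, partition $G$.

Let $H$ be a finite abelian group and $C$ a subgroup of order $c$. A {\bf transversal} is a subset of $H$ meeting each coset of $C$ exactly once. Let $U$ be a translation-invariant $\Q$-vector space of functions $H\to\Q$ which contains the constants, and let $\kappa\in\Z[H]$. We call $\nu\in U$ {\bf admissible} if
\[
\nu=1_{S_1}+\dots+1_{S_M}\quad\text{for transversals $S_i$ with}\quad\kappa1_{S_1}=\dots=\kappa1_{S_M}.
\]
For $\kappa=0$ this just says that $\nu$ has nonnegative integer values and sum $M$ on each coset of $C$. The data $(H,C,U,\kappa)$ form a {\bf $(c,M)$-gadget} if an admissible function exists and every admissible function takes the value $1$ somewhere.

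\begin{lemma}\label{lem:reduce}
From a $(c,M)$-gadget and a system of size $M$ one can compute a system of size $c$ which has a solution if and only if the given system has one.
\end{lemma}

{\bf Proof}: Take an integer basis of the orthogonal complement of $U$, and regard it as a set ${\cal J}\subset\Z[H]$. Since $U$ is translation-invariant, $\nu\in U$ if and only if $j\nu=0$ for all $j\in{\cal J}$. Since $U$ contains the constants, $\varepsilon(j)=0$.

Let $(G,T,{\cal G})$ be the given system, and let $V$ be a finite generating set of $G$. The new system has the group $G\times H$, the tile $\{0\}\times C$, and the side conditions
\[
g\ \ (g\in{\cal G}),\qquad (x^v-1)[T]\ \text{ and }\ (x^v-1)\kappa\ \ (v\in V),\qquad j[T]\ \ (j\in{\cal J}).
\]

Suppose that $E'$ solves the new system. For each $y\in G$, the set $S_y=\{h\mid(y,h)\in E'\}$ is a transversal, and $\kappa1_{S_y}$ does not depend on $y$. The function
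\[
\nu(h)=([T]1_{E'})(y,h)=\sum_{t\in T}1_{S_{y+t}}(h)
\]
does not depend on $y$ either, and it lies in $U$. So it is admissible, and $\nu(h)=1$ for some $h$. Then $\{y\mid(y,h)\in E'\}$ solves the given system.

Conversely, if the given system has a solution, then $G$ is partitioned into solutions $E_1,\dots,E_M$. Let $\nu=\sum1_{S_i}$ be admissible, and put $E'=\bigcup_iE_i\times S_i$. The fiber of $E'$ over each $y\in G$ is one of the $S_i$. Hence $[C]1_{E'}=1$, and $\kappa1_{E'}$ does not depend on $y$. Also $g1_{E'}=0$ for $g\in{\cal G}$, and $([T]1_{E'})(y,h)=\nu(h)$. So $E'$ solves the new system. \qed

We now construct the gadgets. The counting argument in the second case below also appears, for a different purpose, in the tiling tests of \cite[Lemma 6]{YS}, which are adapted from \cite{OA}. We use K\H{o}nig's theorem: a bipartite multigraph in which all degrees equal $d$ is a union of $d$ edge-disjoint perfect matchings.

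\begin{lemma}\label{lem:gadgets}
There is an explicit $(c,M)$-gadget in each of the following cases.
\begin{enumerate}
\item $M$ divides $c$.
\item $c=m_1m_2$ and $M=m_2+bm_1$, where $m_1,m_2\geq2$ are coprime and $1\leq b<m_2$.
\item $c=4$ and $M\geq3$ is odd.
\item $c=p^2$ and $M=p+1$, where $p$ is an odd prime.
\item $c=6$ and $M=8$.
\end{enumerate}
\end{lemma}

{\bf Proof}: We take $\kappa=0$ except in the last case. Call a function on a finite product {\bf separable} if it has the form $g_1(z_1)+\dots+g_r(z_r)$. If its values are nonnegative integers, we always normalize it so that $\min g_j=0$ for $j\geq2$. Then all the $g_j$ have nonnegative integer values. We write $a_j$ for the sum of the values of $g_j$. {\it If $a_1=1$, then the function takes the value $1$.} We write $\delta$ for the indicator function of $0$.

\smallskip
{\it Case 1.} Let $H=C=\Z/M\times\Z/(c/M)$, and let $U$ consist of the functions of the second coordinate. The admissible functions are the indicators of the sets $\Z/M\times\{z\}$.

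\smallskip
{\it Case 2.} Let $H=C=\Z/m_1\times\Z/m_2$, and let $U$ consist of the separable functions. The function $\delta(z_1)+b\delta(z_2)$ is admissible. Any admissible function satisfies $m_2a_1+m_1a_2=m_2+bm_1$. This gives $a_1\equiv1\pmod{m_1}$ and $a_1<m_1+1$, so $a_1=1$.

\smallskip
{\it Cases 3 and 4.} Put $p=2$, $r=M$ in Case 3, and $r=3$ in Case 4. In both cases $r$ is odd and $M=1+p(r-1)/2$. Let $H=\F_p^r\times\F_p$, with elements $(z,t)$, and let $C$ be generated by $((1,\dots,1),0)$ and $(0,1)$. For $1\leq j<r$, let $d_j\in\F_p^r$ be the sum of the $j$-th and $(j+1)$-st unit vectors. Let $U$ consist of the functions $\nu$ such that
\begin{itemize}
\item[(a)] $N(z)=\sum_t\nu(z,t)$ is separable;
\item[(b)] for all $z$ and $j$, the sum $\sum_{s\in\F_p}\nu(z+sd_j,t)$ does not depend on $t$.
\end{itemize}

Let $\nu$ be admissible, with $N=\sum g_j(z_j)$. Summing over a coset of $C$ gives $a_1+\dots+a_r=M$. By (b), the sum of $N$ along a line of direction $d_j$ is a multiple of $p$. This sum is congruent to $a_j+a_{j+1}$, so $a_j+a_{j+1}\equiv0\pmod p$. As $r$ is odd, we get $a_1\equiv M\equiv1$. So $a_j\equiv1$ for odd $j$ and $a_j\equiv-1$ for even $j$. The least nonnegative values allowed by these congruences are
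\begin{equation}\label{eq:aj}
(a_1,\dots,a_r)=(1,p-1,1,\dots,p-1,1),
\end{equation}
and they already add up to $M$. Hence (\ref{eq:aj}) holds. So $N$ takes the value $1$, and so does $\nu$.

To find an admissible function, put $N(z)=\sum_ja_j\delta(z_j)$, with the $a_j$ from (\ref{eq:aj}). We have to distribute the $N(z)$ units among the values of $t$ so that (b) holds.

In Case 3, distribute them equally if $N(z)$ is even. If $N(z)$ is odd, distribute all but one equally and give the last one to $t=z_1+z_3+\dots+z_r$. Adding $d_j$ to $z$ preserves the parity of $N(z)$ and changes this $t$. So (b) holds.

In Case 4, consider the bipartite multigraph whose vertices are the lines in $\F_p^3$ of direction $d_1$ and those of direction $d_2$. For each $z$, join the two lines through $z$ by $N(z)$ edges. All degrees are multiples of $p$. Split each vertex into vertices of degree $p$, and decompose the resulting graph into $p$ perfect matchings, indexed by $t\in\F_p$. Let $\nu(z,t)$ be the number of edges belonging to $z$ in the matching $t$. Then (b) holds.

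\smallskip
{\it Case 5.} Let $H=\Z/2\times\Z/3\times\Z/5$, with elements $(z_1,z_2,t)$. Let $C=\Z/2\times\Z/3\times\{0\}$ and $\kappa=[\{0\}\times\{0\}\times\Z/5]$. Let $U$ consist of the $\nu$ for which each of the five functions $\nu_t=\nu(\cdot,\cdot,t)$ is separable.

Let $\nu=\sum_{i=1}^81_{S_i}$ be admissible. The condition involving $\kappa$ gives $\sum_t\nu_t=8\mu$, where $\mu=\sum_t1_{S_1}(\cdot,\cdot,t)$. So $\mu$ is separable, has nonnegative integer values and has sum $5$. The equation $3a_1+2a_2=5$ forces $a_1=a_2=1$. After a translation, $\mu=\delta(z_1)+\delta(z_2)$. Then each $\nu_t$ vanishes at $(1,1)$ and $(1,2)$, so
\[
\nu_t=\alpha_t\delta(z_1)+\beta_t\delta(z_2),\qquad 3\alpha_t+2\beta_t=8,\qquad\textstyle\sum_t\alpha_t=8,
\]
with nonnegative integers $\alpha_t,\beta_t$. Each pair $(\alpha_t,\beta_t)$ is $(2,1)$ or $(0,4)$, and the first must occur. For such a $t$ we have $\nu(1,0,t)=1$.

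For existence, take the $5\times5$ matrix with four rows $(2,2,2,1,1)$ and one row $(0,0,0,4,4)$. Label its rows by $t\in\Z/5$, and its columns by the points $(0,0)$, $(0,1)$, $(0,2)$, $(0,0)$, $(1,0)$, in this order. All row and column sums are $8$, so the matrix is a sum of eight permutation matrices. Each of these assigns a point $(z_1,z_2)$ to every $t$. It thus defines a transversal $S_i$ with $\sum_t1_{S_i}(\cdot,\cdot,t)=\delta(z_1)+\delta(z_2)$. For $\nu=\sum1_{S_i}$, each $\nu_t$ is $2\delta(z_1)+\delta(z_2)$ or $4\delta(z_2)$. So $\nu$ is admissible. \qed

\begin{theo}\label{th:systems}
For every composite $c$, no algorithm decides whether a given system of size $c$ has a solution.
\end{theo}

{\bf Proof}: Call $c$ {\bf hard} if there is no such algorithm. By Lemma \ref{lem:reduce}, if $M$ is hard and a $(c,M)$-gadget exists, then $c$ is hard.

We first show that $4$ is hard. A nonempty tile $T\subset\Z^3$ with $M$ points gives the system $(\Z^3,T,\emptyset)$. Apply Lemma \ref{lem:reduce} three times, with the gadgets from Cases 1, 2 and 3. The size changes as follows:
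\[
M\ \longrightarrow\ 8M=(4M-1)+(4M+1)\ \longrightarrow\ (4M-1)(4M+1)\ \longrightarrow\ 4 .
\]
The final system is computable from $T$, and it has a solution if and only if $T$ tiles $\Z^3$. By Theorem \ref{th:DL}, $4$ is hard. So $8$ is hard by Case 1, and $6$ is hard by Case 5.

We proceed by induction on the composite number $c>6$. By Case 1 we may assume that $c$ is a product of two primes. If $c=p^2$, use Case 4 with $M=p+1$. If $c=pp'$ with distinct odd primes, use Case 2 with $M=p+p'$. If $c=2p$, then $p\geq5$, and we use Case 2 with $m_1=2$, $m_2=p$, taking for $M$ whichever of $p+2$ and $p+4$ is divisible by $3$. In each case $M$ is composite and smaller than $c$. \qed

\section{Composite numbers of colors}

It remains to replace a whole system by a single figure. A sum of squares merges the equations into one, but it creates multiplicities. We remove them by stacking points in one more dimension, and we perturb one of the stacks so that no new solutions appear. The perturbation uses the known idea of building polynomials with restricted coefficients and large minimum modulus as products, see \cite{CFF,Bo}.

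\begin{lemma}\label{lem:single}
From a system of size $c\geq2$ one can compute an integer $n$ and a finite set $A\subset\Z^{n+1}$, with $|A|\geq2$, for which the following are equivalent.
\begin{enumerate}
\item The system has a solution.
\item Some $c$-coloring of $\Z^{n+1}$ is balanced on all translates of $A$.
\item Some subset of $\Z^{n+1}$ has share $1/c$ in $A$.
\end{enumerate}
\end{lemma}

{\bf Proof}: Write the group of the system as $\Z^n/\Lambda$. Lift the tile and the side conditions to $\Z^n$, and add the side conditions $x^\lambda-1$ for generators $\lambda$ of $\Lambda$. This does not affect solvability, so we may assume that the system is $(\Z^n,T,\{g_1,\dots,g_l\})$.

Put $f_0=[T]$ and $f_j=g_j+h_j[T]$, where $h_j\in\Z[\Z^n]$ is chosen so that $f_j$ has nonnegative coefficients. Since $|T|=c$ and $\varepsilon(g_j)=0$, a set $E$ is a solution if and only if
\begin{equation}\label{eq:system}
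f_j(c1_E-1)=0\qquad(0\leq j\leq l).
\end{equation}
Put $F=\sum_jf_j(x)f_j(x^{-1})=\sum_aF_ax^a$. The $F_a$ are nonnegative integers, $F_0>0$, and $F(\chi)=\sum_j|f_j(\chi)|^2$. Let $s$ be the number of nonzero $F_a$.

The Barker polynomial $b(z)=1+z+z^2-z^3+z^4$ satisfies
\[
|b(e^{i\theta})|^2=5+2\cos2\theta+2\cos4\theta=4\left(\cos2\theta+\tfrac14\right)^2+\tfrac{11}4\geq\tfrac{11}4 .
\]
Choose $m$ with $(11/4)^{m/2}>4s+2$, and put $K=5^m$ and $L(z)=\prod_{i=0}^{m-1}b(z^{5^i})$. Then $L$ has $K$ coefficients, all equal to $\pm1$, and $|L|>4s+2$ on the unit circle. Write $J_k=1+z+\dots+z^{k-1}$, with $J_0=0$. The polynomial $D=(J_K-L)/2$ has coefficients $0$ and $1$ and degree less than $K$. Hence
\[
P(x,z)=\sum_{a\neq0}x^aJ_{KF_a}(z)+J_{KF_0+D(1)}(z)-D(z)
\]
has coefficients $0$ and $1$. Define $A\subset\Z^{n+1}$ by $[A]=P$, and note that $P(x,1)=KF(x)$.

We claim that every zero $(\chi,\zeta)$ of $P$ of finite order has $\zeta=1$, and hence $f_j(\chi)=0$ for all $j$. Suppose that $\zeta\neq1$. The nonzero algebraic integer $\zeta-1$ has a conjugate of modulus at least $1$. Applying a Galois automorphism to $\chi$ and $\zeta$ together, we may assume that $|\zeta-1|\geq1$. Now $(z-1)P$ is the sum of $(z-1)L/2$, of $-(z^K-1)/2$, and of $s$ terms of the form $x^a(z^k-1)$. Therefore
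\[
|(\zeta-1)P(\chi,\zeta)|\geq|L(\zeta)|/2-1-2s>0,
\]
a contradiction. This proves the claim.

$1\Rightarrow2$. If $E$ is a solution, take the color classes $(E-t)\times\Z$, $t\in T$. For each class, the function $u=c1_{(E-t)\times\Z}-1$ does not depend on the last coordinate. So $Pu=KFu=0$ by (\ref{eq:system}).

$2\Rightarrow3$. Take a color class.

$3\Rightarrow1$. Let $E'$ have share $1/c$ in $A$, and put $u=c1_{E'}-1$, so that $Pu=0$. Apply Lemma \ref{lem:spectral} to this equation in $\Z^{n+1}$. By the claim and part 3 of that lemma, all the $f_j$ vanish on $Z$. By part 1, all the $f_ju$ vanish on arbitrarily large cubes. Fixing the last coordinate and translating, we obtain subsets of $\Z^n$ which satisfy (\ref{eq:system}) on arbitrarily large cubes around the origin. The limit of a pointwise convergent subsequence satisfies (\ref{eq:system}) everywhere. \qed

\begin{theo}\label{th:composite}
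Fix a composite number $c$. No algorithm decides, given $n$ and a finite set $A\subset\Z^n$ with $|A|\geq2$, whether $\rho(A,c)>1$. Consequently, for $c\geq2$, the function $(n,A)\mapsto\rho(A,c)$ is computable if and only if $c$ is prime.
\end{theo}

{\bf Proof}: The inequality $\rho(A,c)>1$ is statement 2 of Lemma \ref{lem:single}. So the first assertion follows from Theorem \ref{th:systems}. The second follows from the first and Theorem \ref{th:prime}. \qed

In contrast, $B(A,c)$ can always be found by a finite search, within the bound of Theorem \ref{th:newton}.

\section{Implications in discrete geometry}

A {\bf multiple tiling} by a finite set $A\subset\Z^n$ is a family of translates $A+e$, $e\in E\subset\Z^n$, which covers every lattice point the same number $\lambda$ of times. Its {\bf density} is $\lambda/|A|$. It is {\bf periodic} if $E$ is invariant under a subgroup of finite index. In $\Z^2$, every multiple tiling can be replaced by a periodic one of the same density \cite[Theorem 1.9]{GT3}. We can now say which of the densities $1/c$ have this property in all dimensions.

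\begin{cor}
For an integer $c\geq2$ the following are equivalent.
\begin{enumerate}
\item $c$ is prime.
\item For every $n$, every finite nonempty subset of $\Z^n$ with a multiple tiling of density $1/c$ has a periodic one of the same density.
\item Some algorithm decides, given $n$ and a finite nonempty set $A\subset\Z^n$, whether $A$ has a multiple tiling of density $1/c$.
\end{enumerate}
\end{cor}

{\bf Proof}: The translates $A+e$, $e\in E$, form a multiple tiling of density $1/c$ exactly when $-E$ has share $1/c$ in $A$. So $1\Rightarrow2$ follows from Lemma \ref{lem:prime}. For $2\Rightarrow3$, search in parallel for a periodic solution and for a finite obstruction. For $3\Rightarrow1$, combine Lemma \ref{lem:single} with Theorem \ref{th:systems}. \qed

Lemma \ref{lem:prime} also applies to rotated images. For squares, allowing rotations lowers the bound $4$ from the introduction to $2$.

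\begin{cor}
Every $2$-coloring of $\Z^2$ has an unbalanced lattice square, horizontal or skew, of edge-length at most $2$. The bound $2$ cannot be lowered.
\end{cor}

{\bf Proof}: Suppose that all lattice squares of edge-lengths $1$, $\sqrt2$ and $2$ are balanced. By Lemma \ref{lem:prime} there are roots of unity $\alpha,\beta$ with
\[
(1+\alpha)(1+\beta)=(1+\alpha\beta)(1+\alpha^{-1}\beta)=(1+\alpha^2)(1+\beta^2)=0 .
\]
By symmetry we may assume that $\alpha=-1$. The second product then gives $\beta=1$, and the third product equals $4$, a contradiction. On the other hand, coloring by the parity of the first coordinate balances all squares of edge-lengths $1$ and $\sqrt2$. \qed

\end{document}
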